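\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\codim}{codim}

\title{On directional derivatives of cone-paraconvex mappings and positive copies of $C[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a trichotomy for strongly cone-paraconvex, and more generally approximately cone convex, mappings into an arbitrary ordered Banach space. If the cone is regular, directional derivatives exist everywhere. If the cone is normal and the space contains no positive copy of $C[0,1]$, they exist outside a countable subset of each line and, for continuous mappings on separable spaces, outside countably many Lipschitz hypersurfaces. In all other cases some continuous cone convex curve has no one-sided derivative at any point.
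\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} Primary 49J50; Secondary 46B40, 46G05, 52A41

\noindent{\bf Keywords:} directional derivative, strongly paraconvex mappings, approximate convexity, normal cones, regular cones, positive embeddings

\section{Introduction}

A convex function on an open interval has one-sided derivatives everywhere and is differentiable outside a countable set. For vector-valued mappings both facts depend on the range. Valadier \cite{valadier} obtained directional derivatives of cone convex mappings into weakly sequentially complete spaces with normal cones, and Bednarczuk and Le\'sniewski \cite{BL1} extended his theorem to the strongly cone-paraconvex mappings of Rolewicz \cite{rolewicz}. For cone convex mappings, N\'emeth \cite{nemeth1,nemeth2} showed that existence at \emph{every} point is equivalent to regularity of the cone, and Le\'sniewski \cite{lesniewski} related it to the absence of $c_0$.

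Sufficient conditions for differentiability outside a small set were given by Borwein \cite{borwein1,borwein2}, Kirov \cite{kirov} and Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ} for cone convex mappings. They are conditions of regularity, compactness or separability type. Strongly cone-paraconvex mappings into separable reflexive spaces were treated in \cite{BL2}. For real functions, coverings of the exceptional set by hypersurfaces are due to Zaj\'{\i}\v{c}ek \cite{zajicek1,zajicek2}.

Throughout, $X$ is a real normed space, $A\subset X$ is convex, $Y$ is a real Banach space and $K\subset Y$ is a closed convex cone. We write $y\le z$ if $z-y\in K$ and, for $\eps\ge0$,
$$
y\le_\eps z\iff \dist(z-y,K)\le\eps .
$$
Let $k_0\in K$ and let $\alpha:\R_+\to\R_+$ be nondecreasing with $\alpha(t)/t\to0$ as $t\to0^+$. A mapping $F:A\to Y$ is \emph{strongly $\alpha$-$k_0$ paraconvex} if, for some $C\ge0$,
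\begin{equation}\label{para}
F(\lambda x_1+(1-\lambda)x_2)\le\lambda F(x_1)+(1-\lambda)F(x_2)+C\min\{\lambda,1-\lambda\}\alpha(\|x_1-x_2\|)k_0
\end{equation}
whenever $x_1,x_2\in A$ and $\lambda\in[0,1]$. It is \emph{$K$-convex} if this holds with $C=0$.

We work with a larger class, a vector version of the approximate convexity of Ngai, Luc and Th\'era \cite{NLT}. A convex set $B\subset A$ is an \emph{$\eps$-set} for $F$ if
\begin{equation}\label{approx}
F(\lambda x_1+(1-\lambda)x_2)\le_{\eps\lambda(1-\lambda)\|x_1-x_2\|}\lambda F(x_1)+(1-\lambda)F(x_2)
\end{equation}
whenever $x_1,x_2\in B$ and $\lambda\in[0,1]$. We call $F$ \emph{approximately $K$-convex} if, for every $\eps>0$, each point of $A$ has a neighbourhood in $A$ which is an $\eps$-set.

The aim of this paper is to determine what remains of the theorem of \cite{BL1} for an arbitrary pair $(Y,K)$. The answer is Theorem \ref{main}. Its principal part says that derivatives exist outside a very small set as soon as $K$ is normal and $C[0,1]$ has no positive isomorphic embedding into $Y$. This condition is also necessary, even if one asks only for a single point with a one-sided derivative. To our knowledge the characterization is new already for $K$-convex mappings. Example \ref{notdc} shows that in this generality the exceptional sets can be larger than those of real convex functions.

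\section{Preliminary facts}

The directional derivative of $F$ is the norm limit
$$
F'(x;h):=\lim_{t\to0^+}\frac{F(x+th)-F(x)}{t}.
$$
A direction $h$ is \emph{admissible} at $x$ if $x+th\in A$ for all sufficiently small $|t|$. Both signs of $t$ are needed in existence theorems, as $-\sqrt t$ shows. For open $A$ we put
$$
V_x:=\{h\in X:\ F'(x;h)\text{ and }F'(x;-h)\text{ exist and }F'(x;-h)=-F'(x;h)\}.
$$

The cone $K$ is \emph{normal} if, for some $\gamma>0$, $0\le y\le z$ implies $\|y\|\le\gamma\|z\|$. It is \emph{regular} if every decreasing sequence which has a lower bound converges in norm. We say that $Y$ \emph{contains a positive copy of $C[0,1]$} if there is an isomorphic embedding $S:C[0,1]\to Y$ with $Sf\in K$ for all $f\ge0$. The result to be improved is the following.

\begin{theorem}[\cite{BL1}]\label{old}
If $Y$ is weakly sequentially complete, $K$ is normal and $F$ is strongly $\alpha$-$k_0$ paraconvex, then $F'(x;h)$ exists for all $x\in A$ and all admissible $h$.
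\end{theorem}

\begin{example}\label{class}
Since $\min\{\lambda,1-\lambda\}\le2\lambda(1-\lambda)$ and $\alpha(t)/t\to0$, every mapping satisfying \eqref{para} is approximately $K$-convex. By the mean value inequality, so is every $C^1$ mapping on an open convex set. The class is closed under addition.
\end{example}

Put $p(y):=\dist(y,-K)$. The function $p$ is sublinear, $0\le p(y)\le\|y\|$, and $y\le_\eps z$ means $p(y-z)\le\eps$. Hence the relations $\le_\eps$ can be added and chained, with the errors adding up. Moreover, $y\le_\eps z$ implies $p(y)\le p(z)+\eps$. If $K$ is normal, then
\begin{equation}\label{normal}
\|y\|\le(\gamma+1)\bigl(p(y)+p(-y)\bigr).
\end{equation}
Indeed, $y\le a$ and $-y\le b$ give $0\le y+b\le a+b$, so $\|y\|\le\gamma(\|a\|+\|b\|)+\|b\|$. Now take the infimum over $a$ and $b$.

A \emph{Lipschitz surface of codimension $m$} is a set $\{z+\psi(z):z\in X_0\}$, where $X=X_0\oplus W$, $X_0$ is closed, $\dim W=m$ and $\psi:X_0\to W$ is Lipschitz. For $m=1$ we speak of a Lipschitz hypersurface. If $m=1$ and $\psi$ is instead a difference of two continuous convex functions, the set is a \emph{d.c.\ hypersurface}. The next theorem is quoted only for comparison.

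\begin{theorem}[\cite{zajicek1}]\label{zaj}
A continuous real convex function on a separable Banach space is G\^ateaux differentiable outside a countable union of d.c.\ hypersurfaces.
\end{theorem}

\section{Monotonicity and jumps of difference quotients}

Given a point $x$ and a unit vector $h$, we write
$$
\phi(a,b)=\phi(b,a):=\frac{F(x+bh)-F(x+ah)}{b-a}\qquad(a\ne b).
$$
The first proposition is the counterpart, for \eqref{approx}, of the monotonicity property used in \cite{BL1}.

\begin{proposition}\label{mono}
Let $J$ be an interval such that $x+Jh$ lies in an $\eps$-set. For $a<b<c$ in $J$,
\begin{equation}\label{three}
\phi(a,b)\le_\eps\phi(b,c),\qquad \phi(a,b)\le_\eps\phi(a,c)\le_\eps\phi(b,c).
\end{equation}
Consequently, for $a<b$ and $a'<b'$ in $J$,
\begin{equation}\label{four}
\phi(a,b)\le_{2\eps}\phi(a',b')\quad\text{if }a\le a'\text{ and }b\le b'.
\end{equation}
\end{proposition}

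\begin{proof}
Let $f(t)=F(x+th)$ and $\lambda=(c-b)/(c-a)$. Then
$$
f(b)-\lambda f(a)-(1-\lambda)f(c)=\lambda(1-\lambda)(c-a)\bigl(\phi(a,b)-\phi(b,c)\bigr),
$$
so \eqref{approx} gives the first inequality. The other two follow because $\phi(a,c)$ is a convex combination of $\phi(a,b)$ and $\phi(b,c)$. For \eqref{four}, compare both sides with $\phi(a,b')$.
\end{proof}

\begin{proposition}\label{lip}
Let $K$ be normal, $A$ open and $F$ approximately $K$-convex. If $F$ is continuous, or if $X=\R$, then $F$ is locally Lipschitz.
\end{proposition}

\begin{proof}
Let $F$ be continuous and $x_0\in A$. Take a $1$-set $B(x_0,2r)$ on which $\|F\|\le M$. For distinct $x,y\in B(x_0,r)$ put $d=\|y-x\|$ and $h=(y-x)/d$. Then $\phi(-r,0)\le_1\phi(0,d)\le_1\phi(d,d+r)$, so $p(\pm\phi(0,d))\le 2M/r+1$. It remains to apply \eqref{normal}.

If $X=\R$, take $x=0$, $h=1$, and points $a<b<x_0<c<d$ of a $1$-set. For $b\le s<t\le c$ we have $\phi(a,b)\le_2\phi(s,t)\le_2\phi(c,d)$, and \eqref{normal} applies again.
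\end{proof}

We measure the failure of differentiability by the second differences
$$
D(x,h,r):=\frac{F(x+rh)+F(x-rh)-2F(x)}{r},\qquad r>0.
$$
If $F$ is $L$-Lipschitz on a set containing the points involved, then
\begin{equation}\label{Dlip}
\|D(x,h,r)-D(x,h',r)\|\le2L\|h-h'\|.
\end{equation}
The vectors $D(x,h,r)$ need not converge as $r\to0^+$, but their values under $p$ do.

\begin{proposition}\label{jump}
Let $K$ be normal, $A$ open, and $F$ continuous and approximately $K$-convex. For every $x\in A$ the limit
$$
j(x,h):=\lim_{r\to0^+}p\bigl(D(x,h,r)\bigr)
$$
exists and is a continuous seminorm in $h$, with kernel $V_x$. The mapping $F'(x;\cdot)$ is linear and bounded on $V_x$.
\end{proposition}

\begin{proof}
Let $\|h\|=1$ and let $B(x,2r)$ be an $\eps$-set. Since $D(x,h,r)=\phi(0,r)-\phi(-r,0)$, \eqref{three} gives
\begin{equation}\label{Dpos}
0\le_\eps D(x,h,r),\qquad D(x,h,s)\le_{2\eps}D(x,h,r)\quad(0<s<r).
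\end{equation}
Thus the upper limit of $p(D(x,h,r))$ is finite and exceeds the lower limit by at most $2\eps$. As $\eps$ is arbitrary, the limit exists. The identity $D(x,\lambda h,r)=|\lambda|D(x,h,|\lambda|r)$, $\lambda\ne0$, gives existence for all $h$ and homogeneity. Continuity follows from \eqref{Dlip} and Proposition \ref{lip}.

By \eqref{approx} with $\lambda=1/2$, as $r\to0^+$,
\begin{equation}\label{mid}
\frac{F(x+r(h+h'))-F(x)}{r}\le_{o(1)}\frac{F(x+2rh)-F(x)}{2r}+\frac{F(x+2rh')-F(x)}{2r}.
\end{equation}
Adding the same inequality for $-h,-h'$, we see that $j(x,\cdot)$ is subadditive.

Clearly $j(x,h)=0$ for $h\in V_x$. Conversely, let $\|h\|=1$ and $j(x,h)=0$, and let $r,\eps$ be as above. For $0<|s|\le r$, \eqref{four} gives $\phi(-r,0)\le_{2\eps}\phi(0,s)\le_{2\eps}\phi(0,r)$. By \eqref{normal},
$$
\|\phi(0,s)-\phi(0,r)\|\le(\gamma+1)\bigl(p(D(x,h,r))+4\eps\bigr).
$$
The right-hand side can be made arbitrarily small. So $\phi(0,s)$ has a two-sided limit at $0$, that is, $h\in V_x$.

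For $h,h'\in V_x$, \eqref{mid} gives $F'(x;h+h')\le F'(x;h)+F'(x;h')$. Replacing $h,h'$ by $-h,-h'$ gives the opposite inequality, and $K\cap(-K)=\{0\}$ by normality. So $F'(x;\cdot)$ is additive on $V_x$. It is homogeneous by definition and bounded by Proposition \ref{lip}.
\end{proof}

\section{Main result}

We need two lemmas. The first builds a positive copy of $C[0,1]$ from a tree of vectors which is only approximately positive and approximately superadditive. The use of dyadic trees to embed $C[0,1]$ is classical; compare Rosenthal \cite{rosenthal} and, for Banach lattices, Lotz and Rosenthal \cite{LR}. In both lemmas $\sigma,\tau$ are finite sequences of zeros and ones, $|\sigma|$ is the length of $\sigma$, and $\tau\succeq\sigma$ means that $\tau$ extends or equals $\sigma$.

\begin{lemma}\label{tree}
Let $K$ be normal. Let $\delta_n>0$ and $\Delta:=\sum_{n\ge0}2^n\delta_n<\infty$. Suppose that vectors $d_\sigma\in Y$ satisfy
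\begin{itemize}
\item[(i)] $0\le_{\delta_n}d_\sigma$ and $d_{\sigma0}+d_{\sigma1}\le_{\delta_n}d_\sigma$ whenever $|\sigma|=n$,
\item[(ii)] $\beta:=2\inf_\sigma p(d_\sigma)-p(d_\emptyset)-6\Delta>0$.
\end{itemize}
Then $Y$ contains a positive copy of $C[0,1]$.
\end{lemma}

\begin{proof}
Choose $e_\sigma$ with $\|e_\sigma\|\le2\delta_{|\sigma|}$ and $d_\sigma+e_\sigma\ge d_{\sigma0}+d_{\sigma1}$. Put $b_\sigma:=d_\sigma+\sum_{\tau\succeq\sigma}e_\tau$. Then
$$
\|b_\sigma-d_\sigma\|\le2\Delta,\qquad b_\sigma\ge b_{\sigma0}+b_{\sigma1}.
$$
Iterating the last inequality, for $m\ge|\sigma|$ we get
$$
p(-b_\sigma)\le\sum_{\tau\succeq\sigma,\ |\tau|=m}p(-b_\tau)\le2^m\delta_m+2\sum_{n\ge m}2^n\delta_n .
$$
Letting $m\to\infty$ shows that $b_\sigma\in K$. Define
$$
u_\emptyset:=b_\emptyset,\qquad u_{\sigma0}:=b_{\sigma0},\qquad u_{\sigma1}:=u_\sigma-b_{\sigma0}.
$$
Then $u_\sigma=u_{\sigma0}+u_{\sigma1}$ and, by induction, $u_\sigma\ge b_\sigma\ge0$.

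Let $\one_\sigma$ be the indicator of the set of points of $\{0,1\}^{\mathbb N}$ which extend $\sigma$. The formula $S\one_\sigma:=u_\sigma$ defines a positive linear operator on the locally constant functions. It is bounded by \eqref{normal}, since $\pm Sf\le\|f\|u_\emptyset$.

Let $f$ be locally constant with $\|f\|=1$. After a change of sign, $f\ge2\cdot\one_\sigma-\one_\emptyset$ for some $\sigma$. Hence $2u_\sigma\le Sf+u_\emptyset$, and
$$
\|Sf\|\ge 2p(u_\sigma)-p(u_\emptyset)\ge2p(b_\sigma)-p(b_\emptyset)\ge\beta .
$$
By density, $S$ extends to a positive isomorphic embedding of $C(\{0,1\}^{\mathbb N})$. Finally, a continuous surjection $\{0,1\}^{\mathbb N}\to[0,1]$ induces a positive isometric embedding of $C[0,1]$ into $C(\{0,1\}^{\mathbb N})$.
\end{proof}

The second lemma finds such a tree among the second differences of $F$. Let $H$ be a nonempty compact set of unit vectors. Call a set $Z\subset X$ \emph{$H$-thin} if there is $\eta>0$ such that
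$$
\dist\Bigl(\frac{y-x}{\|y-x\|},H\Bigr)\ge\eta\quad\text{for all distinct }x,y\in Z .
$$

\begin{lemma}\label{thin}
Let $X$ be separable, $K$ normal, $A$ open, and $F$ continuous and approximately $K$-convex. If
$$
N_H:=\{x\in A:\ j(x,h)>0\text{ for all }h\in H\}
$$
is not a countable union of $H$-thin sets, then $Y$ contains a positive copy of $C[0,1]$.
\end{lemma}

\begin{proof}
\emph{Step 1. We make the jump almost constant.}
Fix a countable dense subset of $C(H)$. For each $x\in N_H$ it contains a strictly positive $g$ with $g\le j(x,\cdot)\le\frac54g$ on $H$. Also, $A$ is a countable union of open balls on which $F$ is Lipschitz. So there are one such $g$ and one such ball $B$, with Lipschitz constant $L$, for which
$$
Z_0:=\{x\in B:\ g\le j(x,\cdot)\le\tfrac54g\text{ on }H\}
$$
is not a countable union of $H$-thin sets. Delete from $Z_0$ all relatively open subsets which are countable unions of $H$-thin sets. By the Lindel\"of property, the deleted part is itself such a union. Hence the remainder $Z$ is nonempty, and no nonempty relatively open subset of $Z$ is $H$-thin.

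Consider pairs $(U,E)$, where $U\ne\emptyset$ is open in $Z$ and $E\subset H$ is nonempty and compact. Call such a pair \emph{rich} if no nonempty relatively open subset of $U$ is $E$-thin. The pair $(Z,H)$ is rich. We claim the following.
\begin{itemize}
\item[(R)] If $(U,E)$ is rich, $W\subset U$ is nonempty and open in $Z$, and $\delta>0$, then there is a rich pair $(U',E')$ with $U'\subset W$, $E'\subset E$ and $\diam E'\le\delta$.
\end{itemize}
Write $E=E_1\cup\dots\cup E_k$ with nonempty compact sets of diameter at most $\delta$. If (R) failed, we could successively choose nonempty relatively open sets $W\supset W_1\supset\dots\supset W_k$ such that $W_i$ is $E_i$-thin. Then $W_k$ would be $E$-thin, a contradiction.

By (R) and the uniform continuity of $g$, there is a rich pair $(U_*,E_*)$ such that $\max_{E_*}g\le\frac{16}{15}a$, where $a:=\min_{E_*}g>0$. Thus
\begin{equation}\label{const}
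a\le j(x,h)\le\tfrac43a\qquad(x\in Z,\ h\in E_*).
\end{equation}

\emph{Step 2. We construct the tree.}
Put $M:=6+20L$, choose $\theta\in(0,\frac14]$ with $(3+12M)\theta<\frac23a$, and let $\eps_n:=\theta4^{-n}$. For every $\sigma$ we choose a rich pair $(U_\sigma,E_\sigma)$ with $E_\sigma\subset E_*$ and $\diam E_\sigma\le\eps_{|\sigma|}$. We also choose $x_\sigma\in U_\sigma$, $h_\sigma\in E_\sigma$ and $r_\sigma>0$ so that, with $d_\sigma:=D(x_\sigma,h_\sigma,r_\sigma)$,
\begin{gather}
B(x_\sigma,2r_\sigma)\text{ is an $\eps_{|\sigma|}$-set contained in }B,\qquad |p(d_\sigma)-j(x_\sigma,h_\sigma)|\le\theta,\label{small}\\
d_{\sigma0}+d_{\sigma1}\le_{M\eps_{|\sigma|}}d_\sigma.\label{super}
\end{gather}
Once $x_\sigma$ and $h_\sigma$ are fixed, \eqref{small} holds for all sufficiently small $r_\sigma$. In particular, the choice for $\sigma=\emptyset$ is possible by (R).

Suppose that the choice has been made for $\sigma$. Write $x,h,r,\eps$ for $x_\sigma,h_\sigma,r_\sigma,\eps_{|\sigma|}$. The set $U_\sigma\cap B(x,\eps r)$ is not $E_\sigma$-thin and $\diam E_\sigma\le\eps$. So this set contains distinct points $y_0,y_1$ with
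$$
\Bigl\|\frac{y_1-y_0}{\|y_1-y_0\|}-h\Bigr\|<2\eps .
$$
The inequality persists for all pairs in $W_0\times W_1$, where $W_0,W_1\subset U_\sigma\cap B(x,\eps r)$ are small disjoint relatively open neighbourhoods of $y_0,y_1$. For $i=0,1$, use (R) to get a rich pair with $U_{\sigma i}\subset W_i$, $E_{\sigma i}\subset E_\sigma$ and $\diam E_{\sigma i}\le\eps_{|\sigma|+1}$. Pick any $x_{\sigma i}\in U_{\sigma i}$ and $h_{\sigma i}\in E_{\sigma i}$. Put
$$
\ell:=\|x_{\sigma1}-x_{\sigma0}\|\in(0,r),\qquad v:=(x_{\sigma1}-x_{\sigma0})/\ell .
$$
Then $\|v-h\|\le2\eps$ and $\|v-h_{\sigma i}\|\le3\eps$. Choose $r_{\sigma i}\le\ell/2$ so that \eqref{small} holds for $\sigma i$.

We verify \eqref{super}. Let $\phi$ denote the difference quotients of $t\mapsto F(x_{\sigma0}+tv)$. For $-r\le t\le\ell+r$ the point $x_{\sigma0}+tv$ lies in $B(x,2r)$. By \eqref{four},
\begin{gather*}
\phi(-r,0)\le_{2\eps}\phi(-r_{\sigma0},0),\qquad
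\phi(0,r_{\sigma0})\le_{2\eps}\phi(\ell-r_{\sigma1},\ell),\\
\phi(\ell,\ell+r_{\sigma1})\le_{2\eps}\phi(\ell,\ell+r).
\end{gather*}
Adding these inequalities and rearranging, we obtain
\begin{multline*}
D(x_{\sigma0},v,r_{\sigma0})+D(x_{\sigma1},v,r_{\sigma1})\\
\le_{6\eps}\frac{F(x_{\sigma1}+rv)+F(x_{\sigma0}-rv)-F(x_{\sigma1})-F(x_{\sigma0})}{r}.
\end{multline*}
By \eqref{Dlip}, the left-hand side is within $12L\eps$ of $d_{\sigma0}+d_{\sigma1}$ in norm. The four points on the right are within $3\eps r$, $3\eps r$, $\eps r$, $\eps r$ of $x+rh$, $x-rh$, $x$, $x$, respectively. So the right-hand side is within $8L\eps$ of $d_\sigma$. This proves \eqref{super}.

\emph{Step 3.} We apply Lemma \ref{tree} with $\delta_n=M\eps_n$, so that $\Delta=2M\theta$. Condition (i) follows from \eqref{Dpos} and \eqref{super}. By \eqref{const} and \eqref{small},
$$
\beta\ge2(a-\theta)-(\tfrac43a+\theta)-12M\theta>0,
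$$
which is condition (ii).
\end{proof}

We can now treat every ordered Banach space.

\begin{theorem}\label{main}
Let $Y$ be a Banach space ordered by a closed convex cone $K$. In {\rm(a)} and {\rm(b)}, let $F$ be an approximately $K$-convex mapping, for instance a strongly $\alpha$-$k_0$ paraconvex one, on a convex subset $A$ of a normed space $X$.
\begin{itemize}
\item[(a)] If $K$ is regular, then $F'(x;h)$ exists for all $x\in A$ and all admissible $h$.
\item[(b)] Suppose that $K$ is normal and $Y$ contains no positive copy of $C[0,1]$.
\begin{itemize}
\item[(b1)] If $I$ is an open interval and $x+Ih\subset A$, then $t\mapsto F(x+th)$ is differentiable at all but countably many points of $I$.
\item[(b2)] If $X$ is separable, $A$ is open and $F$ is continuous, then for each $m\ge1$ the set $\{x\in A:\codim V_x\ge m\}$ is covered by countably many Lipschitz surfaces of codimension $m$. In particular, outside countably many Lipschitz hypersurfaces all directional derivatives exist and $F$ is G\^ateaux differentiable.
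\end{itemize}
\item[(c)] If $K$ is normal but not regular, then for every countable $E\subset\R$ there is a Lipschitz $K$-convex $F:\R\to Y$ such that $F'(t;1)$ fails to exist exactly for $t\in E$.
\item[(d)] If $K$ is not normal, or if $Y$ contains a positive copy of $C[0,1]$, then there is a continuous $K$-convex $F:(0,1)\to Y$ such that neither $F'(t;1)$ nor $F'(t;-1)$ exists at any $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume that $\|h\|=1$. Suppose that $\phi(0,t)$ has no limit as $t\to0^+$. By the Cauchy criterion, there are $\eta>0$ and $t_1>t_2>\dots>0$ such that $x+[-t_n,t_n]h$ lies in a $2^{-n}$-set and the vectors $b_n:=\phi(0,t_n)$ satisfy
\begin{equation}\label{osc}
\|b_{2n-1}-b_{2n}\|\ge\eta\quad\text{for all }n.
\end{equation}
Put $a_n:=\phi(-t_n,0)$. By \eqref{three},
$$
a_n\le_{2^{-n}}a_{n+1},\qquad b_{n+1}\le_{2^{-n}}b_n,\qquad a_n\le_{2^{-n}}b_n .
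$$
Choose $v_n,w_n\in K$ within $2^{1-n}$ of $a_{n+1}-a_n$ and $b_n-b_{n+1}$, respectively. The errors $e_n:=v_n+w_n-(a_{n+1}-a_n)-(b_n-b_{n+1})$ are absolutely summable. For $m\le n$,
$$
\sum_{i\le m}w_i\le\sum_{i\le n}(v_i+w_i)=b_1-a_1+(a_{n+1}-b_{n+1})+\sum_{i\le n}e_i\le_{2^{-n}}b_1-a_1+\sum_{i\le n}e_i .
$$
Let $n\to\infty$. Since $K$ is closed, $b_1-a_1+\sum_ie_i$ is an upper bound of the increasing sequence $(\sum_{i\le m}w_i)_m$. By regularity this sequence converges. So $w_n\to0$, which contradicts \eqref{osc}.

\smallskip
(b1) The mapping $t\mapsto F(x+th)$ is approximately $K$-convex on $I$, and it is continuous by Proposition \ref{lip}. Apply Lemma \ref{thin} to it with $H=\{1\}\subset\R$. By Proposition \ref{jump}, $N_H$ is the set of its points of nondifferentiability. An $H$-thin subset of $\R$ has at most one point, so $N_H$ is countable.

\smallskip
(b2) Let $Q$ be a countable dense subset of $X$. By Proposition \ref{jump}, $V_x$ is a closed subspace. If $\codim V_x\ge m$, then some $m$ elements of $Q$ are linearly independent modulo $V_x$. Let $W$ be their span and $H$ the unit sphere of $W$. Then $x\in N_H$. There are only countably many such $W$. By Lemma \ref{thin}, it suffices to cover an $H$-thin set $Z$ by one Lipschitz surface of codimension $m$.

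Let $X=X_0\oplus W$ with $X_0$ closed, and let $\pi$ be the projection onto $X_0$ along $W$. Every unit vector $v$ satisfies $\dist(v,H)\le2\dist(v,W)\le2\|\pi v\|$. Hence $\|\pi x-\pi y\|\ge\frac\eta2\|x-y\|$ for $x,y\in Z$, where $\eta$ comes from the definition of thinness. So $Z$ is the graph of a Lipschitz mapping $\pi(Z)\to W$. This mapping extends, coordinate by coordinate, to a Lipschitz mapping on $X_0$.

The last assertion is the case $m=1$, because $F$ is G\^ateaux differentiable at $x$ whenever $V_x=X$, by Proposition \ref{jump}.

\smallskip
(c) There is a nonconvergent sequence $b_1\ge b_2\ge\dots\ge0$. It is bounded by normality. Put $t_n=1/n!$. Let $g=0$ on $(-\infty,0]$, $g=b_n$ on $(t_{n+1},t_n]$ and $g=b_1$ on $(1,\infty)$. Since $g$ is bounded and nondecreasing, $f(t):=\int_0^tg$ is Lipschitz and $K$-convex. It has a right derivative at every $t\ne0$. It has none at $0$, because
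$$
\|f(t_n)/t_n-b_n\|\le\frac{2\sup_i\|b_i\|}{n+1}.
$$
Enumerate $E$ without repetitions as $(s_n)$ and put $F(t):=\sum_n2^{-n}(f(t-s_n)-f(-s_n))$. By dominated convergence, the sum of the terms with $s_n\ne t$ has a right derivative at $t$. So $F$ has one exactly when $t\notin E$.

\smallskip
(d) Let $S:C[0,1]\to Y$ be a positive isomorphic embedding. We use the classical curve $t\mapsto|t-\cdot|$ and put $F(t):=S(|t-\cdot|)$. This mapping is Lipschitz and $K$-convex. At each $t\in(0,1)$, both the right and the left difference quotients of $t\mapsto|t-\cdot|$ converge pointwise to discontinuous functions. So they do not converge in $C[0,1]$, and their images do not converge in $Y$.

Now let $K$ be not normal. Choose $0\le y_n\le z_n$ with $\|y_n\|=1$ and $\|z_n\|\le2^{-n}10^{-5n}$, and form the Weierstrass-type series
$$
G(t):=\sum_{n\ge1}10^{-n}\sin(10^{3n}t)\,y_n,\qquad F(t):=G(t)+\frac{t^2}2\sum_{n\ge1}10^{5n}z_n .
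$$
The sum of the two $n$-th terms has second derivative $10^{5n}(z_n-\sin(10^{3n}t)y_n)\in K$. Both series converge uniformly on $(0,1)$, so $F$ is continuous and $K$-convex. Given $t$ and $n$, there is $r$ of either prescribed sign such that $|r|\le2\pi10^{-3n}$ and $|\sin(10^{3n}(t+r))-\sin(10^{3n}t)|\ge1$. Then
$$
\|G(t+r)-G(t)\|\ge10^{-n}-2\sum_{m>n}10^{-m}-|r|\sum_{m<n}100^m\ge10^{-n}\Bigl(1-\frac29-\frac{2\pi}{99}\Bigr)\ge\frac{10^{-n}}2 .
$$
The corresponding difference quotient has norm at least $100^n/(4\pi)$. Thus $G$, and hence $F$, has no one-sided derivative at $t$.
\end{proof}

By (a) and (d), a regular cone satisfies the hypothesis of (b). By (c) and (d), the hypotheses of (a) and (b) on $(Y,K)$ are necessary for the respective conclusions. If the normal cone is left arbitrary, as in Theorem \ref{old}, the result takes the following form.

\begin{corollary}\label{spaces}
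Let $Y$ be a Banach space. Consider all closed convex normal cones $K\subset Y$ and all approximately $K$-convex mappings into $Y$.
\begin{itemize}
\item[(i)] The conclusion of {\rm(a)} always holds if and only if $Y$ has no subspace isomorphic to $c_0$.
\item[(ii)] The conclusions of {\rm(b)} always hold if and only if $Y$ has no subspace isomorphic to $C[0,1]$.
\end{itemize}
The same is true for strongly cone-paraconvex mappings and for $K$-convex mappings.
\end{corollary}

\begin{proof}
Let $K$ be normal and $b_1\ge b_2\ge\dots\ge0$. Every finite sum of distinct terms $b_n-b_{n+1}$ lies between $0$ and $b_1$, and so has norm at most $\gamma\|b_1\|$. Therefore $\sum(b_n-b_{n+1})$ is weakly unconditionally Cauchy. By the Bessaga--Pe\l czy\'nski theorem \cite{BP}, every such series converges in a space without a copy of $c_0$. This gives the known fact that normal cones in such spaces are regular. Sufficiency now follows from (a) and (b).

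For necessity, let $K$ be the image of the usual positive cone of $c$ (which is isomorphic to $c_0$) or of $C[0,1]$ under an isomorphic embedding into $Y$. Both cones are closed and normal, and the first is not regular. Apply (c) or (d).
\end{proof}

In view of Theorem \ref{zaj}, one might expect d.c.\ hypersurfaces in (b2) when $F$ is $K$-convex. This fails already in the plane. The space in the next example is a tree space in the spirit of James \cite{james}.

\begin{example}\label{notdc}
There are a pair $(Y,K)$ satisfying the hypothesis of (b) and a continuous $K$-convex $F:\R^2\to Y$ such that the set of points where $F'(x;(0,1))$ does not exist cannot be covered by countably many d.c.\ hypersurfaces.

\smallskip
\emph{The space.} Let $\mathcal D$ be the set of finite sequences of signs $\pm1$, including the empty one. A \emph{path} is the set of all finite initial segments of a finite or infinite sequence of signs. Let $\mathcal T_N$ be the family of unions of $N$ paths, not necessarily distinct. The set
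$$
\Omega:=\{0\}\cup\bigcup_{N\ge1}\{N^{-1/2}\one_T:\ T\in\mathcal T_N\}\subset[0,1]^{\mathcal D}
$$
is compact. Let $Y$ be the closed span in $C(\Omega)$ of the coordinate functions $e_\sigma$, $\sigma\in\mathcal D$. Let $K$ be the cone of nonnegative functions in $Y$. It is closed and normal.

For $T\in\mathcal T_N$, the formula $\langle T,y\rangle:=\sqrt N\,y(N^{-1/2}\one_T)$ defines a positive functional of norm at most $\sqrt N$, and $\langle T,e_\sigma\rangle=\one_T(\sigma)$. Hence the functional does not depend on $N$, and linear relations among the indicators $\one_T$ pass to these functionals.

Let $S:C[0,1]\to Y$ be bounded and positive, and let $\mu_T$ be the positive measure $f\mapsto\langle T,Sf\rangle$. Let $E$ be the countable set of all atoms of the measures $\mu_P$, where $P$ is a finite path. Suppose that $T$ is a finite union of paths, and that $P_1,\dots,P_k$ are the distinct infinite ones. Then $\one_T-\sum_i\one_{P_i}$ is finitely supported, so it is a linear combination of indicators of finite paths. Hence
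\begin{equation}\label{atoms}
\mu_T(\{t\})=\sum_{i\le k}\mu_{P_i}(\{t\})\qquad(t\notin E).
\end{equation}
Put $\omega(P):=\sum_{t\notin E}\mu_P(\{t\})$. By \eqref{atoms}, any $N$ distinct infinite paths satisfy $\sum_i\omega(P_i)\le\sqrt N\|S\|$. So $\omega(P)>0$ for only countably many $P$. By \eqref{atoms} again, some $t\in[0,1]$ is an atom of no $\mu_T$. For $f_n:=\max\{0,1-n|\cdot-t|\}$, the functions $Sf_n$ decrease to $0$ pointwise on $\Omega$. By Dini's theorem $\|Sf_n\|\to0$, while $\|f_n\|=1$. Thus $Y$ contains no positive copy of $C[0,1]$.

\smallskip
\emph{The mapping.} For a finite or infinite sequence of signs $s=(s_1,s_2,\dots)$ put $a_s:=\sum_is_i4^{-i}$ and $b_s:=\sum_is_i8^{-i}$. Fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-\frac34,\frac34]$. Let
\begin{gather*}
G_1(V):=\sqrt{V^2+1},\qquad G_2(V):=\sqrt{(V+1)^2+64},\\
\Phi(U,V):=\chi(U)G_1(V)+(1-\chi(U))G_2(V)+\Lambda\sqrt{U^2+1}.
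\end{gather*}
There are constants $c_1,c_2>0$ with
$$
|G_1-G_2|\le c_2,\qquad|G_1'-G_2'|\le c_2(1+|V|)^{-2},\qquad G_1'',G_2''\ge c_1(1+|V|)^{-3}.
$$
Hence $\Phi_{VV}>0$. Both $\chi''(G_1-G_2)$ and $\Phi_{UV}^2/\Phi_{VV}$ are bounded independently of $\Lambda$ and vanish for $|U|\ge1$. So we can fix $\Lambda>0$ such that $\Phi_{UU}\ge\Phi_{UV}^2/\Phi_{VV}$ everywhere. Then $\Phi$ is convex.

For $|\sigma|=n$ put
\begin{gather*}
k_\sigma(v):=\sqrt{(v-b_\sigma)^2+64^{-n}},\qquad\chi_\sigma(u):=\chi(4^n(u-a_\sigma)),\\
g_\sigma(u):=\Lambda2^{-n}\sqrt{(u-a_\sigma)^2+16^{-n}}.
\end{gather*}
Let $\psi_\emptyset(u,v):=k_\emptyset(v)$. If $\sigma\ne\emptyset$ has immediate predecessor $\sigma'$, let
$$
\psi_\sigma(u,v):=\chi_\sigma(u)\bigl(k_\sigma(v)-k_{\sigma'}(v)\bigr)+g_\sigma(u).
$$
Define $F:=\sum_{n\ge0}\sum_{|\sigma|=n}\psi_\sigma e_\sigma$. On bounded sets $\psi_\sigma=O(2^{-|\sigma|})$, uniformly in $\sigma$. A set $T\in\mathcal T_N$ has at most $\min\{N,2^n\}\le\sqrt N\,2^{n/2}$ elements of length $n$. So the $n$-th inner sum has norm $O(2^{-n/2})$ on bounded sets, and $F$ is well defined and continuous.

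To prove that $F$ is $K$-convex, it suffices to show that $f_T:=\sum_{\sigma\in T}\psi_\sigma$ is locally convex for every finite nonempty $T\subset\mathcal D$ closed under initial segments. The supports of the $\chi_\sigma$ of equal length are disjoint. The support of $\chi_\sigma$ lies in the interior of $\{\chi_{\sigma'}=1\}$. Fix $u_0$, and let $\sigma$ be the longest element of $T\setminus\{\emptyset\}$ such that $u_0$ is in the support of $\chi_\sigma$. If there is none, then for $u$ near $u_0$ the function $f_T$ is the sum of $k_\emptyset$ and of convex functions $g_\tau$. Otherwise the sum telescopes. With $n=|\sigma|$, for $u$ near $u_0$ the function $f_T$ is the sum of convex functions $g_\tau$ and of
$$
\chi_\sigma k_\sigma+(1-\chi_\sigma)k_{\sigma'}+g_\sigma=8^{-n}\Phi\bigl(4^n(u-a_\sigma),\,8^n\sigma_n(v-b_\sigma)\bigr),
$$
which is convex too.

\smallskip
\emph{The exceptional points.} Let $s$ be an infinite sequence and $x_s:=(a_s,b_s)$. Let $P$ be the path of $s$, and $P_n$ the path of its initial segment $s|n$. We have $|a_s-a_{s|n}|\le4^{-n}/3$, so $\chi_{s|n}(a_s)=1$ for all $n$. Therefore, up to constants independent of $v$,
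$$
\langle P_n,F(a_s,v)\rangle=k_{s|n}(v),\qquad\langle P,F(a_s,v)\rangle=|v-b_s| .
$$
Suppose that $y=F'(x_s;(0,1))$ exists. Then $\langle P,y\rangle=1$. On the other hand $\langle P_n,y\rangle=k_{s|n}'(b_s)\le\frac17$, because $|b_s-b_{s|n}|\le8^{-n}/7$. As $\one_{P_n}\to\one_P$ in $\Omega$, this contradicts the continuity of $y$.

Finally, suppose that the Cantor set of all points $x_s$ is covered by countably many d.c.\ hypersurfaces. By Baire's theorem, one of them contains $Z_\tau:=\{x_s:s\text{ extends }\tau\}$ for some $\tau\in\mathcal D$. Write it as $\{x:\lambda_2(x)=g(\lambda_1(x))\}$, where $\lambda_1,\lambda_2$ are independent linear functionals and $g$ is a difference of convex functions on $\R$. We may lengthen $\tau$ at will.

The slopes $\kappa$ of the chords of $Z_\tau$ satisfy $|\kappa|\le2^{-|\tau|}$. Since $g$ is locally Lipschitz, $|\lambda_2(1,\kappa)|\le L|\lambda_1(1,\kappa)|$ for these slopes, with a fixed $L$. Letting $\kappa\to0$ gives $\lambda_1(1,0)\ne0$. Thus, for a sufficiently long $\tau$, the functional $\lambda_1$ is strictly monotone on $Z_\tau$ with respect to the first coordinate, and $\kappa\mapsto\lambda_2(1,\kappa)/\lambda_1(1,\kappa)$ is bi-Lipschitz for $|\kappa|\le2^{-|\tau|}$.

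Successive difference quotients of a convex function on $\R$, taken in a fixed compact interval, form a monotone and uniformly bounded sequence. So those of $g$ have uniformly bounded variation. It follows that if a finite subset of $Z_\tau$ is ordered by the first coordinate, then the slopes of its successive chords have total variation bounded independently of the subset.

Let $k=|\tau|<N$, and take the points $x_s\in Z_\tau$ with $s_i=1$ for all $i>N$. They are ordered lexicographically. Every other chord, starting with the first, has slope $2^{-N}$. For each $n$ with $k<n<N$, there are $2^{n-k-1}$ of the remaining chords with slope
$$
\frac{8^{-n}-\sum_{n<i\le N}8^{-i}}{4^{-n}-\sum_{n<i\le N}4^{-i}}\ge\frac67\,2^{-n}.
$$
The total variation is therefore at least $(\frac67-\frac12)2^{-k-1}(N-k-1)$. This is unbounded in $N$, a contradiction.
\end{example}

\begin{remark}
Separability of $X$ cannot be omitted in (b2). Let $\Gamma$ be uncountable, let $X=\ell_2(\Gamma)$, and let $Y=\ell_2(\Gamma;c)$ with the coordinatewise order. Separable subspaces of $Y$ have separable duals, so $Y$ contains no copy of $C[0,1]$. Let $f:\R\to c$ be the mapping from the proof of (c). Then $F(x):=(f(x_\xi))_{\xi\in\Gamma}$ is Lipschitz and cone convex. Every $x\in X$ has a vanishing coordinate, and $F$ has no derivative at $x$ in the corresponding direction.
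\end{remark}

\begin{remark}
A weakly sequentially complete space contains no copy of $c_0$, so Theorem \ref{old} follows from Corollary \ref{spaces}(i) and Example \ref{class}. For $K$-convex mappings, part (a) and the necessity of regularity are known \cite{borwein1,nemeth1,nemeth2}, as is the role of $c_0$ \cite{lesniewski}. What (a) adds is the passage to \eqref{approx}, where the error need not be order bounded. The main new assertion is (b), together with its converse (d). It applies to every normal cone in every Banach space which is not isomorphically universal for separable Banach spaces.
\end{remark}

\end{document}
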